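# On Exact Newton Systems for Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, near a regular solution of an equality constrained problem with $C^2$ data, the SQP step with a $C^1$ multiplier estimate is exactly the Newton step for one fixed system, unique up to a constant matrix factor. For smooth data and a null space of dimension at least two, we characterize the analytic multiplier rules for which this system is determined by information near the current point and near the solution. They are the rules whose steps agree with those of a reduced-gradient rule, possibly modified by a term linear in the constraints. The least-squares rule is not among them.

*Key words and phrases.* Equality constraints, sequential quadratic programming, Newton's method, multiplier estimates, null space basis, curvature.

## 1. Introduction

This paper examines the sense in which sequential quadratic programming (SQP), regarded as an iteration in $x$ alone, is Newton's method. Two partial answers are known. Goodman [5] showed that, with least-squares multipliers, each SQP step is an exact Newton step for a system $(Z^T\nabla f,\,c)=0$, where $Z$ is a null space basis. His basis, and hence his system, changes at every iterate. Coleman [2] fixed a single system of this form, so that the Dennis–Moré theory [3] could be applied. The SQP step is then only an approximate Newton step, and the system involves the constraint gradients at the solution. We ask whether a system can be both fixed and exact and, if so, whether it can be computed.

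In Section 2 we construct a fixed exact system at a regular solution, assuming only $C^2$ data and a $C^1$ multiplier estimate. It is essentially unique and as smooth as $\nabla f$ and the estimate. For least-squares multipliers it has the form above, with $Z$ orthonormal.

Section 3 treats computability, for smooth data, analytic multiplier rules, and null spaces of dimension at least two. Either the steps are those of a rule that solves fixed linear combinations of the optimality conditions, and the system has a closed form, or the system is not determined even by complete knowledge of $f$ and $c$ near the current point and near the solution.

In Section 4 we apply this to least-squares multipliers. We also show that, when only the objective varies, the obstruction is a curvature of the constraints.

## 2. An exact system for SQP

Consider the problem

$$\text{minimize }\{f(x):c(x)=0\},\tag{1}$$

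where $f:\mathbf R^n\to\mathbf R$, $c:\mathbf R^n\to\mathbf R^t$, and $1\le t<n$. Put $m=n-t$, $g=\nabla f$, and $A=(\nabla c_1,\dots,\nabla c_t)$. Given a multiplier estimate $\lambda(x)$, let $\ell=g+A\lambda$ and $H=\nabla^2f+\sum\lambda_i\nabla^2c_i$. The SQP step $s(x)$ is defined, together with a vector $\mu$, by

$$Hs+A\mu=-\ell,\qquad A^Ts=-c.\tag{2}$$

We assume the following on an open set $D$, for some $1\le r\le\infty$:

- (A$_1$) $f$ and $c$ are of class $C^{r+1}$;
- (A$_2$) $x_*\in D$, $c(x_*)=0$, and $g_*+A_*\lambda_*=0$;
- (A$_3$) $\lambda$ is of class $C^r$ and $\lambda(x_*)=\lambda_*$;
- (A$_4$) $A$ has rank $t$, and the two-sided projection of $H$ onto $\operatorname{null}(A^T)$ is nonsingular.

If (A$_4$) holds at $x_*$, which we then call regular, it holds on a sufficiently small $D$.

*Notational note.* For a vector or matrix function $M$, we write $M'v$ for its derivative in the direction $v$. Thus $Hv=\nabla^2f\,v+(A'v)\lambda$. A *basis* is an $n\times m$ matrix whose columns span $\operatorname{null}(A^T)$. Smooth means $C^\infty$.

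An *exact system* is a $C^1$ map $F$ from a neighborhood of $x_*$ to $\mathbf R^n$, with nonsingular Jacobian, such that

$$F'(x)s(x)=-F(x).\tag{3}$$

Equivalently, $F$ decays like $e^{-\tau}$ along the solutions of $\dot x=s(x)$, which we call trajectories. The *basin* $\Omega$ is the set of starting points of trajectories in $D$ that converge to $x_*$.

When $r=1$ the field $s$ is merely continuous, so even uniqueness of trajectories needs proof. We rely on the following structure. A vector field $s$ is of *Newton type* if near each point

$$s=-B^{-1}G,\qquad B=G'+UV',\tag{4}$$

where $G$, $U$, $V$ are $C^r$ maps into $\mathbf R^n$, $\mathbf R^{n\times p}$, $\mathbf R^p$, and $B$ is nonsingular. Define the matrix $K$, of class $C^{r-1}$, by

$$KBv=UV'v+(U's)(V'v)-(U'v)(V's).\tag{5}$$

**Lemma 1.** *A field of Newton type has unique trajectories. Its flow $\varphi_\tau(x)$ is $C^1$ in $(\tau,x)$ and $C^r$ in $x$. While the trajectory remains in a region where (4) holds,*

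$$B(\varphi_\tau x)\,\varphi_\tau'(x)=e^{-\tau}N(\tau,x)B(x),\qquad \dot N=K(\varphi_\tau x)N,\quad N(0,x)=I.\tag{6}$$

*Proof.* Suppose first that $G,U,V$ are smooth, and let $v=\varphi_\tau'(x)v_0$, so that $\dot v=s'v$. Differentiating $Bs=-G$ gives $Bs'v=-G'v-(B'v)s$. Hence

$$\frac{d}{d\tau}(Bv)=-G'v+(B's)v-(B'v)s.$$

The second derivatives of $G$ and $V$ cancel by symmetry. Since $G'=B-UV'$, what remains is $(K-I)Bv$. This proves (6).

In general, approximate $G,U,V$ in $C^1$ by smooth maps on a closed ball about a point $x_0$. The corresponding $B$, $s$, and $K$ converge uniformly. For small $|\tau|$ and $x$ near $x_0$, the approximating flows are uniformly Lipschitz by (6). A subsequence therefore converges uniformly to a family $\varphi$ of trajectories of $s$. The matrices $N$ converge uniformly by Gronwall's inequality, and so, by (6), do the derivatives of the flows. Thus $\varphi$ is $C^1$ and satisfies (6).

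The map $(\tau,x)\mapsto(\tau,\varphi_\tau x)$ is a $C^1$ diffeomorphism near $(0,x_0)$, and it carries the constant field $(1,0)$ to $(1,s)$. Trajectories are therefore unique. The assertions extend to longer times by composition.

Finally, if $r\ge2$ then $s$, and hence $\varphi$, is $C^{r-1}$. By (6), so is $\varphi_\tau'$. ∎

**Lemma 2.** *Let $s$ be of Newton type, with $G(x_*)=0$ and $U(x_*)=0$ in a representation (4) near $x_*$. Then $\Omega$ is open, and*

$$F(x)=\lim_{\tau\to\infty}e^{\tau}G(\varphi_\tau x)\tag{7}$$

*is a $C^r$ diffeomorphism of $\Omega$ onto a star-shaped open set. It satisfies (3), and $F'(x_*)=G'(x_*)$.*

*Proof.* Take $x_*=0$. Since $B(0)=G'(0)$, we have $s(x)=-x+o(\|x\|)$. On a small ball, therefore, $\|\varphi_\tau x\|\le e^{-\tau/2}\|x\|$. Both $U$ and $s$ are $O(\|x\|)$, so $\|K(x)\|=O(\|x\|)$ by (5). It follows that $N(\tau,\cdot)$ converges uniformly on the ball to a continuous $N_\infty$ with $N_\infty(0)=I$.

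By (6), the Jacobian of $e^\tau G(\varphi_\tau x)$ is

$$G'(\varphi_\tau x)B(\varphi_\tau x)^{-1}N(\tau,x)B(x),$$

which converges uniformly to $N_\infty B$. These maps all vanish at $0$, so the limit (7) exists in $C^1$ and $F'=N_\infty B$. Also $F\circ\varphi_\tau=e^{-\tau}F$, which gives (3). In particular, $F$ maps a forward invariant neighborhood $\mathcal N$ of $0$ diffeomorphically onto a ball.

Suppose $F$ is $C^j$ on $\mathcal N$, with $1\le j<r$. Put $y=F(x)$, $\sigma=e^{-\tau}$, and $\tilde K=K\circ F^{-1}$. Then

$$\frac{dN}{d\sigma}=-\sigma^{-1}\tilde K(\sigma y)N,\qquad N|_{\sigma=1}=I.$$

Since $\tilde K$ is $C^j$ and vanishes at $0$, the coefficient and its $y$-derivatives through order $j$ extend continuously to $\sigma=0$. Hence $N_\infty$ is $C^j$, and $F$ is $C^{j+1}$. By induction, $F$ is $C^r$ on $\mathcal N$.

The basin is the union of the open sets $\varphi_\tau^{-1}(\mathcal N)$, and on each of them $F=e^\tau F\circ\varphi_\tau$. By Lemma 1, $F$ is $C^r$ and one-to-one on $\Omega$, with nonsingular Jacobian. Its image is star-shaped because $e^{-\tau}F(x)=F(\varphi_\tau x)$. ∎

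**Theorem 3.** *Let (A$_1$)–(A$_4$) hold.*

*(a) There is an exact system $F=(F^1,c)$ that is a $C^r$ diffeomorphism of $\Omega$ onto a star-shaped open set. Every exact system equals $MF$ near $x_*$, for a constant matrix $M$; if it is defined on $\Omega$, equality holds there too.*

*(b) Suppose $\lambda=-Y^Tg$, where $Y$ is $C^r$ and $A^TY=I$. Then $F^1=Z^Tg$ for a $C^r$ basis $Z$ on $\Omega$. For the least-squares multipliers, $Y=A(A^TA)^{-1}$, the basis can be taken orthonormal.*

*Proof.* Near any point choose a $C^r$ basis $Z_0$, and put $G=(Z_0^Tg,c)$. Since $Z_0^Tg=Z_0^T\ell$ and $Z_0^TA=0$,

$$(Z_0^Tg)'v=(Z_0'v)^T\ell+Z_0^THv.\tag{8}$$

System (2) is equivalent to $Bs=-G$, where $Bv=(Z_0^THv,A^Tv)$. By (8), $B=G'+UV'$, where $V$ lists the entries of $Z_0$ and $U$ is linear in $\ell$. So $s$ is of Newton type. As $\ell(x_*)=0$, Lemma 2 applies. The last $t$ components of (7) equal $c$, because $c's=-c$.

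If $\tilde F$ is another exact system, then $\psi=\tilde F\circ F^{-1}$ satisfies $\psi(\sigma y)=\sigma\psi(y)$ for $0<\sigma\le1$. Letting $\sigma\to0$ gives $\psi(y)=\psi'(0)y$. This proves (a).

For (b), consider on $D\times\mathbf R^n$ the field

$$\dot x=s(x),\qquad \dot w=-w+(A's)Y^Tw.$$

It is of Newton type, with $(G,w)$ in place of $G$ and

$$(v,\omega)\mapsto\bigl(Bv,\ \omega-(A'v)Y^Tw\bigr)$$

in place of $B$. The new entries of $V$ are those of $A$, and the new entries of $U$ vanish at $w=0$.

The vector $e^\tau w(\tau)$ solves a linear equation whose coefficient $(A's)Y^T$ decays exponentially when $x\in\Omega$. Thus the basin of $(x_*,0)$ is $\Omega\times\mathbf R^n$, and $\lim e^\tau w(\tau)=T(x)^Tw(0)$, where $T$ is nonsingular and $T(x_*)=I$. By Lemma 2, $T$ is $C^r$.

Since $T^Te^\tau w$ is constant along trajectories, $T's=-Y(A's)^TT$. Put $Z=TZ_*$, where $Z_*=Z_0(x_*)$ may be taken orthonormal. Then

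$$Z's=-Y(A's)^TZ.$$

This gives $(A^TZ)'s=0$. Hence $A^TZ$ equals its limit $A_*^TZ_*=0$, and $Z$ is a basis. Moreover,

$$(Z^Tg)'s=Z^T(A's)\lambda+Z^T\nabla^2f\,s=Z^THs=-Z^Tg.$$

By (8), $(Z^Tg,c)$ has the same Jacobian at $x_*$ as $F$. The uniqueness argument shows that the two are equal.

In the least-squares case $Z^TY=0$. Then $(Z^TZ)'s=0$, and so $Z^TZ=I$. ∎

Assumption (A$_3$) cannot be weakened to Lipschitz continuity, although that suffices for the convergence analysis in [2]. Take

$$f=\tfrac12x_1^2,\qquad c=x_2-\tfrac12x_1^2,\qquad \lambda=\frac{|c|}{1+|c|}.$$

The trajectories obey $\dot x_1=-(1+|c|)x_1$ and $\dot c=-c$. An exact system would satisfy

$$F(x)=\lim_{\tau\to\infty} e^\tau F(x(\tau))=F'(0)\,\bigl(x_1e^{-|c|},\,c\bigr)^T.$$

This map is not differentiable where $c=0$ and $x_1\ne0$.

**Remark.** Equation (3) says that $F$ linearizes the field $s$. For smooth data, the existence and uniqueness of such a map follow from Sternberg's theorem [10] and its sharpened global form due to Kvalheim and Revzen [7]. Those results need a flow better than $C^1$, and they give a map only as smooth as the flow. Theorem 3 gives one derivative more than $s$ has, covers $r=1$, and identifies the form of $F$.

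The cancellation in Lemma 1 follows Hartman's use of exterior derivatives for continuous differential equations [6, Chap. V]. Multiplier estimates based on a right inverse of $A^T$ were studied by Gabay [4]. The basis in (b) is obtained by parallel transport along trajectories. For the role of connections in Newton's method see [1, 11].

## 3. A characterization of the computable systems

From now on the data $P_0=(f,c)$ are smooth. Let $\xi=(x,f,c,g,A)$ denote the first-order data at a point, and let $h=(\nabla^2f,\nabla^2c_1,\dots,\nabla^2c_t)$. Both are treated as independent variables.

A *multiplier rule* is a real analytic function $\Lambda(\xi,h)$ on a product $\mathcal X\times\mathcal H$ of convex open sets containing $(\xi_*,h_*)$, such that:

- $\Lambda(\xi_*,h)=\lambda_*$ for all $h\in\mathcal H$;
- system (2) with $\lambda=\Lambda$ is nonsingular throughout $\mathcal X\times\mathcal H$;
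- $\mathcal H$ contains a point $h_0$ whose constraint Hessians vanish.

Any analytic formula that returns the true multiplier at every regular solution qualifies. Indeed, $H$ is constant on the segment from $h_*$ to $h_0=(H_*,0,\dots,0)$, and we may take a thin neighborhood of that segment. We shrink $D$ so that the data lie in $\mathcal X\times\mathcal H$.

An *elimination rule* determines $\lambda$ from

$$C^T(g+A\lambda)=\Theta c,\tag{9}$$

where $C\in\mathbf R^{n\times t}$ and $\Theta\in\mathbf R^{t\times t}$ are constant and $C^TA$ is nonsingular. If $\Theta=0$ and $C$ selects $t$ basic variables, this is the reduced-gradient rule.

### 3.1. Local systems

Let $\mathcal B$ be an open ball whose closure lies in $\Omega\setminus\{x_*\}$. Given $k\ge2$ and $\delta>0$, call data $P$ *admissible* if $P-P_0$ is smooth, has compact support in $\mathcal B$, and has $C^k$ norm less than $\delta$.

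Choose a forward invariant neighborhood $\mathcal N$ of $x_*$ disjoint from $\mathcal B$, and a time $\tau_1$ with $\varphi_{\tau_1}(\overline{\mathcal B})\subset\mathcal N$. For small $\delta$ the flow $\varphi^P$ of every admissible $P$ has the same property. The exact system for $P$ that agrees with $F$ near $x_*$ is then

$$F_P(x)=e^{\tau_1}F(\varphi^P_{\tau_1}x),\qquad x\in\mathcal B.\tag{10}$$

This is continuous in $P$ for the $C^2$ norm, and smooth in the parameters of any smooth finite-dimensional family.

We say that $F$ is *local on $\mathcal B$* if, for some $k$ and $\delta$, we have $F_P(x)=F_Q(x)$ whenever $x\in\mathcal B$ and $P,Q$ are admissible and coincide near $x$.

This is a very weak notion of computability. Suppose some procedure evaluates an exact system at each $x$ in the basin, using only $f$ and $c$ near $x$ and near $x_*$. By Theorem 3(a) it returns $MF_P(x)$. The matrix $M$ is determined by the data near $x_*$, which all admissible $P$ share. Hence $F$ is local.

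**Lemma 4.** *Let $F$ be local on $\mathcal B$, and let $x_0\in\mathcal B$. There is a smooth function $\Phi$, defined near $\xi(x_0)$, such that $F_P^1(x)=\Phi(\xi)$ for $x$ near $x_0$ and admissible $P$ near $P_0$. Here $\xi$ denotes the first-order data of $P$ at $x$. The same is true, with $(x,f,g)$ in place of $\xi$, if $c$ is held fixed in both the hypothesis and the conclusion.*

*Proof.* Let admissible $P$ and $Q$ have the same derivatives through order $k$ at $x$. Take a smooth cutoff function $\chi$ equal to $1$ near $0$, and put

$$Q_\varepsilon=Q+\chi\bigl((\cdot-x)/\varepsilon\bigr)(P-Q).$$

Then $Q_\varepsilon=P$ near $x$, and $Q_\varepsilon\to Q$ in $C^k$. Locality and continuity give $F_P(x)=F_Q(x)$.

Thus $F_P^1(x)$ is a function $\Phi$ of $x$ and the derivatives of $P$ at $x$ through order $k$. All nearby values of these arguments are realized by adding to $P_0$ a small polynomial times a fixed cutoff. By (10), $\Phi$ is smooth on a convex neighborhood.

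Suppose $\Phi$ involves no derivatives of order above $j$, where $j\ge2$. The step $s$ depends only on derivatives through order two. In (3), therefore, the derivatives of order $j+1$ occur only in the term $\Phi_{(j)}[D^{j+1}P\cdot s]$, where $\Phi_{(j)}$ is the partial derivative of $\Phi$ with respect to $D^jP$. These derivatives can be varied freely near their given values.

Now $s\neq0$ on $\Omega\setminus\{x_*\}$, and contraction with a nonzero vector maps symmetric tensors of order $j+1$ onto those of order $j$. Hence $\Phi_{(j)}=0$. Descending from $j=k$ to $j=2$ proves the result. The argument is unchanged when $c$ is fixed. ∎

The cutoff argument is familiar from Peetre's theorem on local operators [9].

### 3.2. The characterization

**Theorem 5.** *Let $f$ and $c$ be smooth, let (A$_2$) hold, let $n-t\ge2$, and let $\Lambda$ be a multiplier rule. The following are equivalent.*

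*(a) $F$ is local on some ball $\mathcal B$.*

*(b) $F$ is local on every ball $\mathcal B$.*

*(c) There is an elimination rule $\Lambda_0$ such that, throughout $\mathcal X\times\mathcal H$, the step $s$ also solves (2) with $\lambda=\Lambda_0$ and a suitable $\mu$.*

*In this case*

$$\bigl(W^T(g+A\Lambda_0),\ c\bigr)\tag{11}$$

*is an exact system, for any constant $W$ such that $(W,C)$ is nonsingular. If $\Lambda$ does not depend on $h$, we may take $\Lambda_0=\Lambda$.*

*Proof.* Assume (c), and let $\ell=g+A\Lambda_0$. By (2), $\ell's=-\ell+A\nu$ for some $\nu$. By (9),

$$C^T\ell's=\Theta c's=-\Theta c=-C^T\ell.$$

So $C^TA\nu=0$, and $\nu=0$. Therefore (11) satisfies (3).

If $v$ lies in the kernel of its Jacobian at $x_*$, then $A_*^Tv=0$, $W^T\ell'v=0$, and $C^T\ell'v=0$. Hence $\ell'v=0$ and $Z_*^TH_*v=0$, which forces $v=0$. By uniqueness, $F_P$ is a fixed matrix times (11) for every admissible $P$. This proves (b), and (b) clearly implies (a).

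Now assume (a). Choose $x_0\in\mathcal B$ with $c(x_0)\ne0$, and let $\Phi$ be as in Lemma 4. We work near $\xi(x_0)$, where $c\neq0$ and hence $s\ne0$. Put $\Lambda_0(\xi)=\Lambda(\xi,h_0)$ and $\ell=g+A\Lambda_0$.

*Step 1: equations for $\Phi$.* With $S=A's$, equation (3) reads

$$(\Phi_x+\Phi_fg^T)s-\Phi_cc+\Phi_g\nabla^2f\,s+\Phi_A[S]=-\Phi.\tag{12}$$

For fixed $\xi$ this holds on an open set of $h$. It is analytic in $h$, so it holds on $\mathcal H$. By (2), $\nabla^2f\,s=-g-S\Lambda-A\nu$ for some $\nu$.

First take $h$ near $h_0$ with zero constraint Hessians, so that $S=0$. Since $s\ne0$, varying the symmetric matrix $\nabla^2f$ makes $(s,\nu)$ fill an open subset of $\{s:A^Ts=-c\}\times\mathbf R^t$. As (12) is affine in $(s,\nu)$, we obtain $\Phi_gA=0$ and

$$(\Phi_x+\Phi_fg^T)s-\Phi_cc-\Phi_g\ell=-\Phi\qquad\text{whenever }A^Ts=-c.\tag{13}$$

Subtracting (13) from (12) gives

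$$\Phi_A[A's]=\Phi_g(A's)\Lambda(\xi,h),\qquad h\in\mathcal H.\tag{14}$$

Next take $h=h_0+\varepsilon(0,\Sigma_1,\dots,\Sigma_t)$, divide by $\varepsilon$, and let $\varepsilon\to0$. The matrix $(\Sigma_1s,\dots,\Sigma_ts)$ is arbitrary, so

$$\Phi_A[S]=\Phi_gS\Lambda_0\qquad\text{for all }S\in\mathbf R^{n\times t}.\tag{15}$$

If $A^Tu=0$, then (13) and (15) give $(F_P^1)'u=\Phi_g(\nabla^2f\,u+(A'u)\Lambda_0)$. Since $F_P'$ is nonsingular and its last $t$ rows are $A^T$, the matrix $\Phi_g$ has rank $m$. Thus

$$\operatorname{null}(\Phi_g)=\operatorname{range}(A).\tag{16}$$

By (14)–(16), the projection of $(A's)(\Lambda-\Lambda_0)$ onto $\operatorname{null}(A^T)$ vanishes. By analyticity it vanishes on $\mathcal X\times\mathcal H$. So $s$ solves (2) with $\lambda=\Lambda_0$, and it remains to show that $\Lambda_0$ is an elimination rule.

*Step 2: compatibility.* For constant $\mu\in\mathbf R^t$ and $S\in\mathbf R^{n\times t}$, define vector fields in the variable $\xi$ by

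$$X_\mu=(A\mu)\cdot\partial_g,\qquad X_S=S\cdot\partial_A-(S\Lambda_0)\cdot\partial_g.$$

They annihilate $\Phi$, by (15) and (16). So do their commutators,

$$[X_\mu,X_S]=-S(X_\mu\Lambda_0+\mu)\cdot\partial_g,\qquad [X_S,X_{\tilde S}]=\bigl(S\,X_{\tilde S}\Lambda_0-\tilde S\,X_S\Lambda_0\bigr)\cdot\partial_g.$$

By (16), $S(X_\mu\Lambda_0+\mu)\in\operatorname{range}(A)$ for every $S$. Hence $X_\mu\Lambda_0=-\mu$.

Likewise, for every $\tilde S$,

$$\tilde S\,X_S\Lambda_0\in\operatorname{range}(A)+\operatorname{range}(S).$$

If $S$ has rank one, this is a proper subspace of $\mathbf R^n$, because $n\ge t+2$. Hence $X_S\Lambda_0=0$ for such $S$, and by linearity for all $S$.

Consequently $X_\mu\ell=X_S\ell=0$. For fixed $(x,f,c)$, these fields span the tangent spaces of the level sets of $\Phi$, which have dimension $t+nt$. Locally, therefore,

$$\ell=w(x,f,c,\eta),\qquad \eta=\Phi(\xi),$$

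for a smooth function $w$.

*Step 3: dependence on $x$, $f$, and $c$.* Fix $A$ and a basis $Z$. Then

$$Z^Tg=Z^Tw(x,f,c,\Phi).\tag{17}$$

Differentiating in $g$ shows that $Z^Tw_\eta$ is nonsingular. Next differentiate (17) in the direction $(s,g^Ts,-c,-\ell,0)$, where $A^Ts=-c$. By (13), $\Phi$ changes at the rate $-\Phi$, so

$$Z^T\bigl(w_xs+w_f\,g^Ts+e\bigr)=0,\qquad e=w-w_cc-w_\eta\eta.\tag{18}$$

Hold $(x,f,c,\eta)$ fixed, and with it $w_x$, $w_f$, and $e$. The matrix $A$ still ranges over an open set, and $g$ may still be changed by any small $A\mu$. The latter changes $g^Ts$ by $-\mu^Tc$. Since $c\neq0$, we get $Z^Tw_f=0$ for an open set of $A$, and so $w_f=0$.

Subtracting two instances of (18) gives $Z^Tw_xZ=0$. Because $m\ge2$, the pairs of vectors lying together in one of these null spaces fill an open subset of $\mathbf R^n\times\mathbf R^n$. Hence $w_x=0$, and then $e=0$.

Differentiating (17) in $x$ and $f$ now gives $\Phi_x=0$ and $\Phi_f=0$. Thus $\ell$, and hence $\Lambda_0$, is independent of $x$ and $f$.

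Let $X_0=c\cdot\partial_c+\ell\cdot\partial_g$. By (13), $X_0\Phi=\Phi$. Since $e=0$, it follows that $X_0\ell=\ell$. But $X_0\ell=\ell+A\,X_0\Lambda_0$, so $X_0\Lambda_0=0$.

We have shown, on an open set, that

$$\partial_x\Lambda_0=0,\quad \partial_f\Lambda_0=0,\quad X_\mu\Lambda_0=-\mu,\quad X_S\Lambda_0=0,\quad X_0\Lambda_0=0.\tag{19}$$

These identities are analytic, so they hold on $\mathcal X$.

*Step 4: integration.* Write $\Lambda_0=\Lambda_0(c,g,A)$, and start from any $\xi$ close to $\xi_*$. Follow $X_S$ for unit time with $S=A_*-A$. Then follow $X_\mu$ for unit time with $\mu=\Lambda_0(\xi)-\lambda_*$.

By (19), $c$ and $\ell$ do not change, and we arrive at a point where $A=A_*$ and $\Lambda_0=\lambda_*$. There $g=g_*+\ell$. Following $-X_0$ from this point gives

$$\Lambda_0(\sigma c,\ g_*+\sigma\ell,\ A_*)=\lambda_*,\qquad 0<\sigma\le1.$$

Differentiating at $\sigma=0$ yields (9), with

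$$C^T=-\partial_g\Lambda_0(\xi_*),\qquad \Theta=\partial_c\Lambda_0(\xi_*).$$

By analyticity, (9) holds on $\mathcal X$. By (19), $C^TA_*=I$, so $C$ has rank $t$. Finally, differentiating (9) in $g$ gives $C^T=-(C^TA)\,\partial_g\Lambda_0$. Thus $C^TA$ is nonsingular on $\mathcal X$. ∎

Step 2 has an analogue in affine geometry, where flatness of the connection induced on a nondegenerate hypersurface of dimension at least two forces the transversal direction to be constant [8].

## 4. An application

We now take $\lambda$ to be the least-squares estimate, and continue to assume smooth data and a regular solution $x_*$.

### 4.1. Least-squares multipliers

For this rule, $\ell$ is the orthogonal projection of $g$ onto $\operatorname{null}(A^T)$. As $\xi$ varies near $\xi_*$ with $c=0$, these vectors span $\mathbf R^n$. Hence (9) cannot hold, and Theorem 5 gives the following.

**Corollary 6.** *Let $n-t\ge2$. For every ball $\mathcal B$, every $k\geq2$, and every small $\delta>0$, there are admissible $P,Q$ and a point $x\in\mathcal B$ such that $P=Q$ near $x$ and near $x_*$, but $F_P(x)\ne F_Q(x)$.*

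Suppose $\mathcal B$ is close to $x_*$, with radius at most a quarter of the distance from its center to $x_*$. Since $x+s(x)-x_*=o(\|x-x_*\|)$, the SQP iterates from $x$ then leave $\mathcal B$ at once and never return, provided $\delta$ is small. So $P$ and $Q$ coincide near *every* iterate. Nothing observed during the entire run determines $F_P(x)$.

Corollary 6 allows the constraints to be perturbed. When they are held fixed, the answer depends on their curvature. For an orthonormal basis $Z$, define

$$R(u,v)=Z^T\bigl[(A'u)(A^TA)^{-1}(A'v)^T-(A'v)(A^TA)^{-1}(A'u)^T\bigr]Z.$$

On tangent vectors this is Gauss's formula for the curvature tensor of a level surface of $c$. Consider the following condition at a point $x$:

$$R(u,v)=0\qquad\text{whenever }A^Tu=0\text{ and }A^Tv=-c(x).\tag{20}$$

**Theorem 7.** *Let the data be smooth and the multipliers least-squares.*

*(a) If (20) holds throughout a neighborhood of $x_*$, there is one smooth orthonormal basis $Z$ near $x_*$ such that $(Z^T\nabla f,c)$ satisfies (3) for every objective $f$, wherever the step is defined.*

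*(b) If (20) fails at some point of $\mathcal B$, then $F$ is not local on $\mathcal B$, even when only $f$ is perturbed.*

*Proof.* For a smooth orthonormal basis $Z$, put $\eta=Z^Tg$ and $\Gamma(v)=Z^TZ'v$. The matrix $\Gamma(v)$ is skew. Since $\ell=Z\eta$, equation (8) gives

$$\eta'v=\Gamma(v)^T\eta+Z^THv,\qquad\text{and so}\qquad \eta's=\Gamma(s)^T\eta-\eta.\tag{21}$$

For vector fields $u$ and $v$ we also have

$$u(\Gamma(v))-v(\Gamma(u))-\Gamma([u,v])+\Gamma(u)\Gamma(v)-\Gamma(v)\Gamma(u)=R(u,v).\tag{22}$$

Indeed, the left side equals $(Z'u)^T(I-ZZ^T)(Z'v)$ minus its transpose. Substituting $I-ZZ^T=A(A^TA)^{-1}A^T$ and $A^TZ'v=-(A'v)^TZ$ gives (22).

(a) Use coordinates $y=(a,b)$ centered at $x_*$, with $b=c(x)$. Let $E=y\cdot\partial_y$ be the radial field, so that $A^TE=c$. Starting from any smooth orthonormal basis $Z_0$, with matrix $\Gamma_0$, solve

$$\frac{d}{d\sigma}T(\sigma y)=-\Gamma_0|_{\sigma y}(y)\,T(\sigma y),\qquad T(0)=I.$$

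Then $Z=Z_0T$ is smooth and orthonormal, and $\Gamma(E)=0$.

For $u=\partial/\partial a_i$, equations (20) and (22) give $E(\Gamma(u))+\Gamma(u)=0$. Thus $\sigma\,\Gamma(u)|_{\sigma y}$ is constant in $\sigma$, and so it is zero. Therefore $\Gamma$ vanishes on $\operatorname{null}(A^T)$ and on $E$. Every SQP step satisfies $A^T(s+E)=0$, so $\Gamma(s)=0$. Now (21) gives (3).

(b) Suppose $F$ is local with $c$ fixed, and let $x_0\in\mathcal B$. By Lemma 4, $F_P^1=\Phi(x,f,g)$ near $x_0$. As in Step 1 of Theorem 5, varying $\nabla^2f$ makes $(s,\mu)$ fill an open subset of $\{s:A^Ts=-c\}\times\mathbf R^t$. Equation (3) is affine in $(s,\mu)$, so $\Phi_gA=0$. Locally, then, $\Phi=\Psi(x,f,\eta)$. By (21),

$$\Psi_xs+\Psi_f\,g^Ts+\Psi_\eta\bigl(\Gamma(s)^T\eta-\eta\bigr)=-\Psi\qquad\text{whenever }A^Ts=-c.$$

Changing $g$ by $A\mu$ shows that $\Psi_f=0$ where $c\neq0$, and hence everywhere by continuity.

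For a vector field $u$, put $\hat u=u\cdot\partial_x+(\Gamma(u)^T\eta)\cdot\partial_\eta$. If $A^Tu=0$ and $A^Tv=-c$, we have shown that

$$\hat u\Psi=0,\qquad(\hat v-\eta\cdot\partial_\eta)\Psi=-\Psi.$$

The commutator of these two fields therefore annihilates $\Psi$. By (22), it equals

$$\widehat{[u,v]}+(R(u,v)^T\eta)\cdot\partial_\eta.$$

Now $[u,v]c=u(-c)=0$, so the first term annihilates $\Psi$ as well. Hence $\Psi_\eta R(u,v)^T\eta=0$.

Finally, $(F_P^1)'u=\Psi_\eta Z^THu$ whenever $A^Tu=0$, so $\Psi_\eta$ is nonsingular. As $\eta$ ranges over an open set, $R(u,v)=0$. Thus (20) holds at every $x_0\in\mathcal B$. ∎

Condition (20) holds for linear constraints, for products of plane curves, and whenever $n-t=1$. For a single constraint it fails wherever $Z^T\nabla^2c\,Z$ has rank at least two. In particular, it fails near every point of a sphere in $\mathbf R^n$ when $n\ge3$.

### 4.2. Concluding remarks

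(1) The fixed system of [2] uses $Z=(I-A_*(A^TA_*)^{-1}A^T)Z_*$. This is exactly (11) with $C=A_*$, $\Theta=0$, and $W=Z_*$. Newton's method for that system is therefore itself an SQP method, with an elimination rule.

Its multiplier differs from the least-squares one by $-(A_*^TA)^{-1}(A_*-A)^T\ell$, where $\ell$ is the least-squares residual. This difference is $O(\|x-x_*\|^2)$, so the two steps differ by $O(\|x-x_*\|^3)$.

(2) The hypothesis $n-t\ge2$ in Theorem 5 is necessary. If $n-t=1$, a smooth unit null vector $Z$ has $\Gamma=0$. By (21), the least-squares rule then has the computable exact system $(Z^T\nabla f,c)$. We have not classified the rules in this case, nor the rules that are smooth but not analytic.
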